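# Portfolio Optimization with Running Downside Constraints and Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an investor in a complete Brownian market with a finite horizon, whose consumption rate, terminal wealth and wealth at every intermediate time must stay above given floors. The floors and the market coefficients may be random and path dependent. We express the optimal portfolio through Malliavin derivatives of the state price density and of the floors, taken up to the next time at which wealth meets its floor. The formula requires one Malliavin derivative of the data, strictly concave utilities with locally absolutely continuous inverse marginals, and integrability conditions. With constant coefficients and deterministic floors, the integrability conditions reduce to finiteness of the budgets. The main tool is a Clark-Ocone formula that holds at an optimal stopping time without differentiating that time. When there is no running floor and the other floors are deterministic, a second formula covers nonconcave and discontinuous utilities, provided the budget equation has a solution and an integrability condition holds.

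KEY WORDS: optimal portfolio selection, downside constraint, American guarantee, optimal stopping, Malliavin calculus, Clark-Ocone formula

## 1 Introduction

We consider an investor who maximizes expected utility from consumption and terminal wealth subject to three constraints:
$$c(t)\ge R(t),\qquad X(T)\ge K,\qquad X(t)\ge L(t)\quad\text{for all }t\le T.$$
Our aim is a formula for the optimal portfolio. Lakner & Nygren (2006, Theorem 5.1) gave one for constant coefficients, constant $R$ and $K$, and no running floor $L$. Their inverse marginal utility is piecewise continuously differentiable, and it and its derivative satisfy a polynomial bound. Theorem 5.1 below adds the running floor and lets all three floors and all market coefficients be path dependent. In their market it needs only local absolute continuity and finite budgets.

Without a running floor, Malliavin formulas for random coefficients are due to Ocone & Karatzas (1991); see also Detemple, Garcia & Rindisbacher (2003), and Lindensjö (2016) for a representation by functional Itô calculus. Nonsmooth or nonconcave utilities are treated for deterministic coefficients by Bian, Miao & Zheng (2011) and by Liang, Liu, Ma & Vinoth (2021).

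With a running floor, optimal consumption and wealth are described by a monotone multiplier and a family of stopping problems. This goes back to He & Pagès (1993) and El Karoui & Jeanblanc-Picqué (1998). It was developed by Detemple & Serrat (2003), Bank & El Karoui (2004), El Karoui, Jeanblanc & Lacoste (2005) and El Karoui & Meziou (2008). In the works known to us, the portfolio is then obtained abstractly from martingale representation, or computed in a Markovian model. Recently Ferrari & Schütz (2026) solved the no-borrowing problem for power utility in the complete Kim-Omberg model by proving regularity of a two-dimensional stopping value function. Ren, Wang, Wong & Yam (2026) combined consumption and wealth floors for constant coefficients through the Bellman equation. These two papers use infinite or random horizons and are not special cases of ours. We know of no earlier Malliavin formula for the optimal portfolio under a running floor in a non-Markovian market.

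The obstacle to such a formula is that the multiplier is built from hitting times, to which the chain rule does not apply. We show that they never have to be differentiated. By Proposition 5.1, the Clark-Ocone formula holds for a reward stopped at an optimal time, with the time held fixed in the derivative. Representations of this kind are known for Markovian American options and reflected backward equations; see Gobet (2004), Ma & Zhang (2005) and Bouchard & Chassagneux (2008). Our version needs no Markov property, nondegeneracy, regularity of the exercise boundary or uniqueness of the optimal time. Its proof combines an envelope argument with the shifts of Brownian motion used by Bismut (1981).

Section 2 describes the market. Sections 3 and 4 construct optimal consumption and wealth. That construction follows the ideas cited above, and we prove it in full because we need it under weak hypotheses. Section 5 contains the portfolio formulas and examples, and Section 6 concludes. The two results from Malliavin calculus are proved in the Appendix.

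## 2 The economy

Let $W$ be the coordinate process on $\Omega=C_0([0,T];\mathbb R^d)$ under Wiener measure $P$, with augmented filtration $(\mathcal F(t))$. We write $E_t$ for conditional expectation given $\mathcal F(t)$. When the integrand depends on $t$, we take the optional projection. Stopping times take values in $[0,T]$, and $*$ denotes transposition.

The asset prices satisfy
$$dS_0=rS_0\,dt,\qquad dS_i=S_i\Big[b_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j\Big],\quad i=1,\dots,d.$$
The coefficients are progressively measurable and $\sigma$ is invertible. With $\theta=\sigma^{-1}(b-r\mathbf 1)$, we assume $\int_0^T(|r|+|\theta|^2+|\sigma|^2)\,dt<\infty$ a.s. The state price density is
$$\zeta(t)=\exp\Big\{-\int_0^t\big(r+\tfrac12|\theta|^2\big)\,ds-\int_0^t\theta^*dW\Big\}.$$

A portfolio $\pi$ (the amounts held in the stocks) and a consumption rate $c\ge0$ are progressively measurable processes with $\int_0^T(|\sigma^*\pi|^2+c)\,dt<\infty$ a.s. Wealth solves
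$$dX=(rX-c)\,dt+\pi^*\sigma(dW+\theta\,dt),\qquad X(0)=x.$$
Equivalently,
$$N(t):=\zeta(t)X(t)+\int_0^t\zeta c\,ds=x+\int_0^t\zeta\,(\sigma^*\pi-X\theta)^*dW.\tag{2.1}$$

The floors are:

- a progressively measurable process $R\ge0$;
- a continuous semimartingale $L\ge0$, with local martingale part $\int\kappa^*dW$;
- an $\mathcal F(T)$-measurable random variable $K\ge L(T)$.

The pair $(\pi,c)$ is *admissible* if $c\ge R$ a.e. and, almost surely, $X(T)\ge K$ and $X(t)\ge L(t)$ for all $t$. Then $N$ is a nonnegative local martingale, so
$$E\,N(\nu)\le x\quad\text{for every stopping time }\nu.\tag{2.2}$$

A *utility function* is a strictly increasing, strictly concave $U:(0,\infty)\to\mathbb R$ whose right derivative vanishes at infinity. We set $U(0)=U(0+)$. For $z>0$, let $I(z)$ be the maximizer of $U(c)-zc$ over $c\ge0$. The function $I$ is continuous and nonincreasing, with $I(0+)=\infty$ and $I(\infty)=0$. The maximizer over $c\ge R$ is $I(z)\vee R$.

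Except in Section 5.3, $U_1(t,\cdot)$ and $U_2$ are utility functions, with $U_1$ jointly Borel, and $I_1(t,\cdot)$ and $I_2$ are the corresponding maximizers. We also allow $U_1\equiv0$, with $I_1\equiv0$. The investor maximizes
$$J(\pi,c)=E\Big[\int_0^TU_1(t,c(t))\,dt+U_2(X(T))\Big]$$
over admissible pairs. We read $J$ as one integral against $P\otimes(dt+\delta_T)$, equal to $-\infty$ if the negative part is not integrable.

## 3 The cost of a plan subject to a running constraint

For $y>0$ put
$$f(s,y)=\zeta(s)\big[I_1(s,y\zeta(s))\vee R(s)\big],\qquad g(y)=\zeta(T)\big[I_2(y\zeta(T))\vee K\big],\qquad \ell=\zeta L.$$
Until Section 5.3 we assume that the budgets are finite:
$$E\Big[\sup_{t\le T}\ell(t)+\int_0^Tf(s,y)\,ds+g(y)\Big]<\infty\quad\text{for every }y>0.\tag{3.1}$$
Consider the reward
$$G^y(t)=\int_0^tf(s,y)\,ds+\ell(t)1_{\{t<T\}}+g(y)1_{\{t=T\}}.$$
Let $V^y$ be its Snell envelope, and set
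$$v(t,y)=V^y(t)-\int_0^tf(s,y)\,ds,\qquad \tau(y)=\inf\{t:v(t,y)=\ell(t)\}\wedge T.$$
Thus $v(t,y)\ge\ell(t)$ and $v(T,y)=g(y)$.

We use the following fact from Karatzas & Shreve (1998, Appendix D). Suppose a reward is adapted, continuous and nonnegative, with integrable supremum. Then its Snell envelope is a martingale minus a continuous nondecreasing process, which grows only where envelope and reward coincide.

Our reward may jump upward at $T$, so we apply this fact to the continuous process $(G^y-M)^+$, where $M(t)=E_tG^y(T)$. Its Snell envelope is $V^y-M$. That envelope is absorbed at zero, so its nondecreasing part grows only on $\{V^y=G^y\}$. Hence
$$V^y\text{ is a continuous supermartingale, and }V^y(\cdot\wedge\tau(y))\text{ is a martingale.}\tag{3.2}$$

Finally, define
$$x_0=\sup_\nu E\Big[\int_0^\nu\zeta R\,ds+\ell(\nu)1_{\{\nu<T\}}+\zeta(T)K1_{\{\nu=T\}}\Big].$$
By (2.2), no pair is admissible if $x<x_0$.

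**Lemma 3.1.** *The field $v$ has a version that is jointly continuous and nonincreasing in $y$. For this version $\tau(y)$ is nonincreasing in $y$, and almost surely $\tau(y)=T$ for all small $y$. Moreover $v(0,0+)=\infty$ and $v(0,\infty)=x_0$.*

*Proof.* Monotonicity follows from that of $f$ and $g$. Fix a compact interval in $(0,\infty)$ and put
$$m_\delta=\int_0^T\sup|f(s,y)-f(s,y')|\,ds+\sup|g(y)-g(y')|,$$
where the suprema run over $y,y'$ in the interval with $|y-y'|\le\delta$. By (3.1) and dominated convergence, $Em_\delta\to0$ as $\delta\downarrow0$. For such $y,y'$ the definition of $v$ gives
$$|v(t,y)-v(t,y')|\le E_tm_\delta .\tag{3.3}$$
Almost surely this holds for all $t$ and all rational $y,y'$ simultaneously. By Doob's maximal inequality and monotonicity in $\delta$, $\sup_tE_tm_\delta\to0$ a.s. So $v$ extends continuously from rational $y$, and the extension is a version satisfying (3.3).

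For every $n$ we have $v(t,y)\ge E_t[g(y)\wedge n]$, and $g(y)\wedge n\uparrow n$ as $y\downarrow0$. The maximal inequality now gives $\min_tv(t,y)\to\infty$ a.s. Thus $\tau(y)=T$ for small $y$, and $v(0,0+)=\infty$. Finally,
$$0\le v(0,y)-x_0\le E\Big[\int_0^T\big(f(s,y)-\zeta R\big)\,ds+g(y)-\zeta(T)K\Big],$$
and the right side tends to zero as $y\to\infty$. $\square$

## 4 Maximization of utility subject to three downside constraints

Fix $x>x_0$. By Lemma 3.1 we can choose $\lambda>0$ with $v(0,\lambda)=x$. Define
$$Y(t)=\int_0^\lambda1_{\{\tau(y)\ge t\}}\,dy.\tag{4.1}$$
This process is adapted, left-continuous and nonincreasing, with $Y(0)=\lambda$ and $Y(T)>0$. Put
$$\hat c(t)=I_1(t,Y(t)\zeta(t))\vee R(t),\qquad \hat X(t)=\frac{v(t,Y(t))}{\zeta(t)},\qquad \hat N(t)=\zeta(t)\hat X(t)+\int_0^t\zeta\hat c\,ds.\tag{4.2}$$
In particular $\hat X(T)=I_2(Y(T)\zeta(T))\vee K$.

For $0<y\le\lambda$ we have $Y\ge y$ on $[0,\tau(y)]$ and $Y\le y$ on $(\tau(y),T]$. Two consequences will be used repeatedly:
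$$t=\tau(y)<T\ \Longrightarrow\ v(t,Y(t))=v(t,y)=\ell(t),\tag{4.3}$$
$$Y(t_2)<y<Y(t_1)\ \Longrightarrow\ t_1\le\tau(y)<t_2.\tag{4.4}$$
For (4.3), note that $\ell(t)\le v(t,Y(t))\le v(t,y)=\ell(t)$.

**Proposition 4.1.** *The process $\hat N$ is a continuous martingale. Write $\hat N=x+\int Z^*dW$ and define $\hat\pi$ by*
$$\sigma^*\hat\pi=\hat X\theta+Z/\zeta.\tag{4.5}$$
*Then $(\hat\pi,\hat c)$ is admissible and optimal, with wealth $\hat X$. If $J(\hat\pi,\hat c)$ is finite, it is the only optimal pair.*

*Proof.* The process $v(t,Y(t))$ is left-continuous. If $Y(t+)<y<Y(t)$, then $\tau(y)=t$ by (4.4). Letting $y\downarrow Y(t+)$ in (4.3) gives $v(t,Y(t+))=v(t,Y(t))$. So $\hat N$ is continuous.

Next fix $\varepsilon\in(0,\lambda)$ and a stopping time $\nu\le\tau(\varepsilon)$. Take a partition $\lambda=y_0>\dots>y_n=\varepsilon$ of mesh at most $\delta$, and put $\nu_k=\nu\wedge\tau(y_k)$. Since $\hat N=V^\lambda$ on $[0,\nu_0]$, (3.2) gives $E\hat N(\nu_0)=x$.

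Let $\Delta_k$ denote the increment from $\nu_{k-1}$ to $\nu_k$. On $\{\nu_{k-1}<\nu_k\}$ we have $\nu_{k-1}=\tau(y_{k-1})<T$. So on this event (4.3) gives
$$v(\nu_{k-1},Y(\nu_{k-1}))=v(\nu_{k-1},y_{k-1})\le v(\nu_{k-1},y_k).$$
Also $y_k\le Y\le y_{k-1}$ on $(\nu_{k-1},\nu_k]$. Monotonicity of $v$ and $f$ therefore yields
$$\Delta_kV^{y_k}-e_k\le\Delta_k\hat N\le\Delta_kV^{y_{k-1}}+e_k,$$
where
$$e_k=1_{\{\nu_{k-1}<\nu_k\}}\big[v(\nu_k,y_k)-v(\nu_k,y_{k-1})\big]+\int_{\nu_{k-1}}^{\nu_k}\big[f(s,y_k)-f(s,y_{k-1})\big]\,ds.$$

If $\nu_k<\nu$, then $\nu_k=\tau(y_k)<T$, and both values of $v$ in $e_k$ equal $\ell(\nu_k)$. Moreover, at most one $k$ satisfies $\nu_{k-1}<\nu_k=\nu$. By (3.3) for the interval $[\varepsilon,\lambda]$,
$$\sum_ke_k\le E[m_\delta\mid\mathcal F(\nu)]+m_\delta .$$
By (3.2), $E\Delta_kV^{y_k}=0$ and $E\Delta_kV^{y_{k-1}}\le0$. Hence $|E\hat N(\nu)-x|\le2Em_\delta$, and letting $\delta\downarrow0$ gives $E\hat N(\nu)=x$.

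For an arbitrary stopping time $\nu$, apply this to $\nu\wedge\tau(\varepsilon)$ and use (4.3):
$$x=E\Big[\int_0^{\nu\wedge\tau(\varepsilon)}\zeta\hat c\,ds+1_{\{\nu\le\tau(\varepsilon)\}}\zeta(\nu)\hat X(\nu)+1_{\{\nu>\tau(\varepsilon)\}}\ell(\tau(\varepsilon))\Big].$$
Let $\varepsilon\downarrow0$. The first two terms increase to $\hat N(\nu)$. The third tends to zero and is dominated by $\sup\ell$. So $E\hat N(\nu)=x$ for all $\nu$, and $\hat N$ is a martingale. By (2.1), the pair $(\hat\pi,\hat c)$ has wealth $\hat X$, and it satisfies the three constraints.

Now let $(\pi,c)$ be admissible. For $y\le\lambda$, (2.2) gives
$$E\Big[\int_0^{\tau(y)}\zeta c\,ds+1_{\{\tau(y)=T\}}\zeta(T)X(T)\Big]\le x-E\big[1_{\{\tau(y)<T\}}\ell(\tau(y))\big].$$
By (4.3), equality holds for $(\hat\pi,\hat c)$. Integrating over $y\in(0,\lambda)$ and using (4.1), we get
$$E\Big[\int_0^TY\zeta c\,ds+(Y\zeta X)(T)\Big]\le E\Big[\int_0^TY\zeta\hat c\,ds+(Y\zeta\hat X)(T)\Big]\le\lambda x.\tag{4.6}$$
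The definition of $\hat c$ gives
$$U_1(s,c)\le U_1(s,\hat c)+Y\zeta(c-\hat c),$$
strictly unless $c=\hat c$. The same holds for terminal wealth. With (4.6) this proves optimality.

If the value is finite and $(\pi,c)$ is also optimal, then $c=\hat c$ and $X(T)=\hat X(T)$. The supermartingale $N$ then has constant mean and terminal value $\hat N(T)$. Hence $N=\hat N$ and $\pi=\hat\pi$. $\square$

## 5 Derivation of the optimal portfolio process

It remains to identify the integrand $Z$ in (4.5).

### 5.1 The Clark-Ocone formula at an optimal stopping time

Let $\mathcal S$ consist of the variables $F=\varphi(W(t_1),\dots,W(t_n))$, where $\varphi$ is smooth and bounded with bounded derivatives. Their gradient is
$$D_tF=\sum_i\nabla_i\varphi(W(t_1),\dots,W(t_n))\,1_{\{t\le t_i\}}.$$
For $0\le a<T$, let $\|\cdot\|_a$ be the norm of $L^2((a,T];\mathbb R^d)$. The gradient restricted to $(a,T]$ is closable, by Gaussian integration by parts. Let $\mathbb D^a$ be the completion of $\mathcal S$ in the norm
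$$\|F\|_{\mathbb D^a}=E|F|+E\|DF\|_a .$$
Then $\mathbb D^0$ is the usual space $\mathbb D_{1,1}$, and $\mathbb D_{1,1}\subset\mathbb D^a$.

Approximation by elements of $\mathcal S$ that depend only on the past gives three facts.

- Integrable $\mathcal F(a)$-measurable variables belong to $\mathbb D^a$ and have zero gradient on $(a,T]$.
- Multiplication by a bounded $\mathcal F(a)$-measurable variable preserves $\mathbb D^a$ and commutes with $D$.
- If $F\in\mathbb D^a$ is $\mathcal F(s)$-measurable, then $D_tF=0$ for $t>s$.

We always use jointly measurable versions of gradients.

The following chain rule is in substance known; compare Bouleau & Hirsch (1991). It takes the place of Proposition 5.2 of Lakner & Nygren (2006).

**Lemma 5.1.** *Let $\phi:\mathbb R\to\mathbb R$ be locally absolutely continuous, and let $\phi'$ be any real-valued Borel version of its derivative. If $F\in\mathbb D^a$ and*
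$$E\big[|\phi(F)|+|\phi'(F)|\,\|DF\|_a\big]<\infty,$$
*then $\phi(F)\in\mathbb D^a$ and $D\phi(F)=\phi'(F)DF$. In particular, for $F_1,F_2\in\mathbb D^a$,*
$$D(F_1\vee F_2)=1_{\{F_1>F_2\}}DF_1+1_{\{F_1\le F_2\}}DF_2.$$

*Proof.* See the Appendix. $\square$

**Definition 5.1.** A continuous process $\ell$ is *regular on* $[a,T]$ if:

(i) $\ell(s)\in\mathbb D^a$ for every $s\in[a,T]$;

(ii) $s\mapsto D\ell(s)$ has a version that is continuous for $\|\cdot\|_a$;

(iii) $E\sup_{s\in[a,T]}\big(|\ell(s)|+\|D\ell(s)\|_a\big)<\infty$.

For a random time $\rho$, we write $(D_t\ell)(\rho)$ for this version evaluated at $s=\rho$. The time $\rho$ is not differentiated.

**Proposition 5.1.** *Let $\ell$ be regular on $[a,T]$, let $g\in\mathbb D^a$, and let $f$ be a measurable process with $f(s)\in\mathbb D^a$ for a.e. $s$ and $\int_a^T\|f(s)\|_{\mathbb D^a}\,ds<\infty$. For $s\in[a,T]$ put*
$$G(s)=\int_a^sf(u)\,du+\ell(s)1_{\{s<T\}}+g1_{\{s=T\}},$$
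$$(D_tG)(s)=\int_a^sD_tf(u)\,du+(D_t\ell)(s)1_{\{s<T\}}+D_tg\,1_{\{s=T\}}.$$
*If $\rho$ maximizes $EG(\nu)$ over all stopping times $\nu\ge a$, then*
$$E_uG(\rho)=E_aG(\rho)+\int_a^uE_t\big[(D_tG)(\rho)\big]^*dW(t),\qquad a\le u\le T.\tag{5.1}$$

*Proof.* See the Appendix. $\square$

Taking $a=0$, $f=0$ and $\ell\equiv g$ gives the Clark-Ocone formula on $\mathbb D_{1,1}$ of Karatzas, Ocone & Li (1991). The optimality of $\rho$ cannot be omitted: for $a=0$ and $G(s)=s$, formula (5.1) forces $\rho$ to be constant.

### 5.2 The optimal portfolio under the three constraints

We impose three conditions on the data.

**(H1)** The functions $I_1(s,\cdot)$ and $I_2$ are locally absolutely continuous on $(0,\infty)$. We define the risk tolerances
$$\Gamma_1(s,z)=-z\,\partial_zI_1(s,z),\qquad \Gamma_2(z)=-zI_2'(z),$$
setting them to zero where the derivative does not exist.

**(H2)** The variables $\log\zeta(s)$, $\zeta(s)R(s)$ and $\zeta(T)K$ belong to $\mathbb D_{1,1}$, and $\int_0^T\|\zeta(s)R(s)\|_{\mathbb D^0}\,ds<\infty$. The process $\ell=\zeta L$ is regular on $[0,T]$.

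**(H3)** For every $a\in[0,T)$ and every positive $\mathcal F(a)$-measurable $y$, the following variable is almost surely finite:
$$\begin{aligned}\Xi_a(y)=E_a\Big[&\int_a^T\zeta(s)\,(I_1+\Gamma_1)(s,y\zeta(s))\,\|D\log\zeta(s)\|_a\,ds\\&+\zeta(T)\,(I_2+\Gamma_2)(y\zeta(T))\,\|D\log\zeta(T)\|_a\Big].\end{aligned}$$

Define the next time at which optimal wealth meets the floor,
$$\rho(t)=\inf\{s\ge t:\hat X(s)=L(s)\}\wedge T,$$
and put
$$A_1(t,s)=\begin{cases}\zeta(s)\big[\hat c(s)-\Gamma_1(s,Y(s)\zeta(s))\big]D_t\log\zeta(s),&\hat c(s)>R(s),\\ D_t\big(\zeta(s)R(s)\big),&\hat c(s)=R(s),\end{cases}$$
$$A_2(t)=\begin{cases}\zeta(T)\big[\hat X(T)-\Gamma_2(Y(T)\zeta(T))\big]D_t\log\zeta(T),&\hat X(T)>K,\\ D_t\big(\zeta(T)K\big),&\hat X(T)=K.\end{cases}$$

**Theorem 5.1.** *Assume (3.1) and (H1)–(H3), and let $x>x_0$. Then, $dt\otimes dP$-a.e. on $\{\hat X(t)>L(t)\}$, the optimal portfolio of Proposition 4.1 satisfies*
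$$\begin{aligned}\sigma^*(t)\hat\pi(t)=\hat X(t)\theta(t)+\frac1{\zeta(t)}E_t\Big[&\int_t^{\rho(t)}A_1(t,s)\,ds\\&+1_{\{\rho(t)<T\}}(D_t\ell)(\rho(t))+1_{\{\rho(t)=T\}}A_2(t)\Big],\end{aligned}\tag{5.2}$$
*and the conditional expectation converges absolutely there. On $\{\hat X(t)=L(t)\}$ we have $\sigma^*(t)\hat\pi(t)=\kappa(t)$ a.e.*

*Proof.* Fix a rational $a\in[0,T)$ and write $y=Y(a)$ and $\rho=\rho(a)$. By (H3), the $\mathcal F(a)$-measurable events
$$B_n=\{y\ge1/n,\ \Xi_a(y)\le n\}$$
increase to a set of full measure. Fix $B=B_n$, and define for $s\in[a,T]$
$$G(s)=1_B\Big[\int_a^sf(u,y)\,du+\ell(s)1_{\{s<T\}}+g(y)1_{\{s=T\}}\Big].$$

*Step 1: $G$ satisfies the differentiability assumptions of Proposition 5.1.* The variable $F=1_B(\log y+\log\zeta(s))$ belongs to $\mathbb D^a$, with gradient $1_BD\log\zeta(s)$. Take $\phi(u)=e^uI_1(s,e^u)$, for which a version of the derivative is
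$$\phi'(u)=e^u(I_1-\Gamma_1)(s,e^u).$$
Since $1/n\le y\le\lambda$ and $\Xi_a(y)\le n$ on $B$, (3.1) shows that Lemma 5.1 applies for a.e. $s$. Multiplying $\phi(F)$ by $1_B/y$ gives
$$D\big[1_B\zeta(s)I_1(s,y\zeta(s))\big]=1_B\zeta(s)(I_1-\Gamma_1)(s,y\zeta(s))\,D\log\zeta(s).\tag{5.3}$$
The corresponding $\mathbb D^a$-norms are integrable in $s$.

Taking the maximum with $1_B\zeta(s)R(s)$ shows that $1_Bf(s,y)\in\mathbb D^a$, again with norms integrable in $s$. Its gradient is (5.3) where $I_1(s,y\zeta(s))>R(s)$, and $1_BD(\zeta(s)R(s))$ elsewhere. The variable $1_Bg(y)$ is treated in the same way, and $1_B\ell$ is regular on $[a,T]$.

*Step 2: $\rho$ is optimal for $G$.* We have $Y=y$ on $[a,\rho]$. Otherwise (4.4) and (4.3) would give a time in $[a,\rho)$ at which $\hat X=L$. Consequently
$$G(\rho)=1_B\Big[\hat N(\rho)-\int_0^a\zeta\hat c\,ds\Big].\tag{5.4}$$
Since $\hat N$ is a martingale, $E_aG(\rho)=1_Bv(a,y)$.

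On the other hand, $E_aG(\nu)\le1_Bv(a,y)$ for every stopping time $\nu\ge a$. For a constant $y$ this follows from the definition of $v$. It extends to simple $\mathcal F(a)$-measurable $y$, and then to $y=Y(a)$ by Lemma 3.1 and dominated convergence. Thus $\rho$ is optimal.

*Step 3: identification of $Z$.* Comparing Proposition 5.1 with (5.4) gives
$$1_B1_{\{t<\rho\}}Z(t)=E_t\big[(D_tG)(\rho)\big]\quad\text{a.e. on }(a,T]\times\Omega,$$
with an integrable integrand for a.e. $t$. On the $\mathcal F(t)$-measurable event $B\cap\{t<\rho\}$ we have $\rho(t)=\rho$. Also $D_t(1_Bf(s,y))=0$ for $s<t$. By Step 1 and the identity $Y=y$ on $[a,\rho]$, the variable $(D_tG)(\rho)$ equals the bracket in (5.2) on this event.

With (4.5), this proves (5.2) a.e. on $\{(t,\omega):\omega\in B_n,\ a<t<\rho(a)\}$. By continuity of $\hat X-L$, these countably many sets cover $\{\hat X>L\}$ up to a null set.

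Finally, the occupation times formula gives
$$0=\int_0^T1_{\{\hat X=L\}}\,d\langle\hat X-L\rangle=\int_0^T1_{\{\hat X=L\}}|\sigma^*\hat\pi-\kappa|^2\,dt,$$
which is the last assertion. $\square$

For constant coefficients and deterministic floors, no separate growth condition is needed.

**Corollary 5.1.** *Let $r$, $b$ and $\sigma$ be constant. Let $R$, $L$ and $K$ be deterministic, with $L$ of finite variation. Assume (3.1), (H1) and $x>x_0$. Then (H2) and (H3) hold, and a.e.*
$$\begin{aligned}\hat\pi(t)=\frac{(\sigma^*)^{-1}\theta}{\zeta(t)}\,E_t\Big[&\int_t^{\rho(t)}\zeta(s)\Gamma_1(s,Y(s)\zeta(s))1_{\{\hat c(s)>R(s)\}}\,ds\\&+\zeta(T)\Gamma_2(Y(T)\zeta(T))1_{\{\rho(t)=T,\ \hat X(T)>K\}}\Big].\end{aligned}\tag{5.5}$$

*Proof.* If $\theta=0$, all the gradients vanish and Theorem 5.1 gives $\hat\pi=0$. So let $\theta\ne0$. We have $D_t\log\zeta(s)=-\theta1_{\{t\le s\}}$, and (H2) follows from Lemma 5.1.

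For $s>a$ put
$$w=|\theta|\sqrt{s-a}=\|D\log\zeta(s)\|_a,\qquad z=y\zeta(a)e^{-r(s-a)+w^2/2},$$
and let $\varphi$ be the standard normal density. For Borel $\Phi\ge0$,
$$E_a\big[\zeta(s)\Phi(y\zeta(s))\big]=\zeta(a)e^{-r(s-a)}\int\Phi(ze^{-wu})\varphi(u)\,du.\tag{5.6}$$
The function $k(u)=I_1(s,ze^{-wu})$ is nonnegative and nondecreasing, and $k'(u)=w\Gamma_1(s,ze^{-wu})$ a.e. Hence
$$\int k'\varphi\,du=\int u\,k(u)\varphi(u)\,du\le\int e^uk(u)\varphi(u)\,du=\sqrt e\int k(u+1)\varphi(u)\,du.$$
The first equality is Fubini's theorem, valid whenever the last integral is finite. With (5.6), this yields
$$w\,E_a\big[\zeta(s)\Gamma_1(s,y\zeta(s))\big]\le\sqrt e\,E_af\big(s,ye^{-|\theta|\sqrt T}\big).$$
The same argument bounds the terminal term, and the terms containing $I_1$ and $I_2$ are controlled by $w\le|\theta|\sqrt T$. Applying (3.1) on each event $\{y\ge1/n\}$ proves (H3).

The bracket in (5.2) now equals $\theta$ times the bracket in (5.5), minus
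$$\theta\Big[\int_t^{\rho(t)}\zeta\hat c\,ds+(\zeta\hat X)(\rho(t))\Big].$$
The conditional expectation of this last expression is $\theta\zeta(t)\hat X(t)$. This proves (5.5) on $\{\hat X>L\}$. On $\{\hat X=L\}$ both sides vanish for a.e. $t<T$. $\square$

**Remark 5.1.** In Corollary 5.1, take $L=0$, $K>0$ and $\theta\ne0$. Then $\rho\equiv T$ and $Y\equiv\lambda$. With $d\tilde P=e^{rT}\zeta(T)\,dP$, the terminal term of (5.5) is
$$-\lambda e^{-r(T-t)}(\sigma^*)^{-1}\theta\;\tilde E\big[\zeta(T)\,(I_2\vee K)'(\lambda\zeta(T))\,\big|\,\mathcal F(t)\big].$$
This is the expression obtained from (5.25) and (5.27) of Lakner & Nygren (2006), now without their conditions (5.22) and (5.23). Their final formula (5.24) contains only this term, and omits the factor $e^{-rT}$ in $\zeta(T)$. When there is utility from consumption, the first term of (5.5) must be added.

**Remark 5.2.** Absolute continuity is necessary for (5.5). In the setting of Remark 5.1, take $U_1\equiv0$ and $R=0$, and drop (H1). Use the notation of (5.6) with $a=t$, $s=T$ and $y=\lambda$, and put $k(u)=(I_2\vee K)(ze^{-wu})$. Then $\hat X(t)=e^{-r(T-t)}\int k\varphi\,du$ is a Gaussian convolution, and so a smooth function of $(t,\zeta(t))$ for $t<T$. Itô's formula gives
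$$\sigma^*\hat\pi(t)=\theta\,e^{-r(T-t)}\,w^{-1}\int\varphi\,dk .$$
Formula (5.5) has $k'\,du$ in place of $dk$. Since $\varphi>0$, the two agree exactly when $I_2\vee K$ is locally absolutely continuous.

**Example 5.1 (path-dependent coefficients).** Let $r$ and $\theta$ be bounded, with $r(u),\theta(u)\in\mathbb D_{1,2}$ for a.e. $u$ and
$$E\int_0^T\big(\|Dr(u)\|_0^2+\|D\theta(u)\|_0^2\big)\,du<\infty.$$
The rule for differentiating Itô integrals (Nualart (2006), Section 1.3) gives, for $t\le s$,
$$D_t\log\zeta(s)=-\theta(t)-\int_t^s\big[D_tr(u)+D_t\theta(u)\,\theta(u)\big]\,du-\int_t^sD_t\theta(u)\,dW(u),$$
where $D_t\theta$ is the matrix $(D_t^i\theta_j)_{i,j}$. As a process in $s$ with values in $L^2([0,T];\mathbb R^d)$, this gradient is continuous. Its supremum is square integrable by Doob's inequality, and $\sup\zeta$ and $\sup\zeta^{-1}$ have all moments.

Suppose that (H1) holds and that $I_i+\Gamma_i\le C(z^\alpha+z^{-\alpha})$, $i=1,2$, for some constants $C$ and $\alpha$. Lemma 5.1 and the Cauchy-Schwarz inequality then give (3.1), (H2) and (H3) for constant floors.

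They also hold for the benchmark $L=\beta S_1$ and $K=L(T)$, with constants $\beta>0$ and $R$, if the first row $\sigma_1$ of $\sigma$ satisfies the same conditions as $\theta$. Indeed, $\ell$ is then a constant multiple of the stochastic exponential of $\int(\sigma_1-\theta^*)\,dW$.

**Example 5.2 (power and logarithmic utility).** In Corollary 5.1, let $U_1'(t,c)=U_2'(c)=c^{-\gamma}$ with $\gamma>0$. Then $\Gamma_i=I_i/\gamma$, and (5.5) becomes
$$\hat\pi(t)=\frac1\gamma\big(\hat X(t)-Q(t)\big)(\sigma^*)^{-1}\theta,$$
where
$$Q(t)=\frac1{\zeta(t)}E_t\Big[\int_t^{\rho(t)}\zeta R\,1_{\{\hat c=R\}}\,ds+1_{\{\rho(t)<T\}}\ell(\rho(t))+1_{\{\rho(t)=T,\ \hat X(T)=K\}}\zeta(T)K\Big].$$
The investor holds the Merton portfolio on $\hat X-Q$, and $0\le Q\le\hat X$. This is the constraint-adjusted wealth of Lakner & Nygren (2006), now with all three floors allowed to bind.

### 5.3 Nonconcave and discontinuous utilities

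When there is no running floor, the regularity of the utilities can be dropped. The formula then contains a derivative with respect to the multiplier.

Let $L=0$, and let $R$ and $K$ be deterministic. Let $U_1(s,\cdot):[R(s),\infty)\to\mathbb R$ and $U_2:[K,\infty)\to\mathbb R$ be nondecreasing, upper semicontinuous and $o(c)$ at infinity, with $U_1$ jointly Borel. Let $\bar I_1(s,z)$ and $\bar I_2(z)$ be the smallest maximizers of $U(c)-zc$ on these domains.

These functions are nonincreasing in $z$. They are also right-continuous: as $z_n\downarrow z$, the values $\bar I(z_n)$ increase to a maximizer for $z$ that is at most $\bar I(z)$. Put
$$F(y)=\int_0^T\zeta(s)\bar I_1(s,y\zeta(s))\,ds+\zeta(T)\bar I_2(y\zeta(T)),$$
$$\Psi(t,y)=y\,E_t\Big[\int_t^T\zeta(s)\bar I_1(s,y\zeta(s))D_t\log\zeta(s)\,ds+\zeta(T)\bar I_2(y\zeta(T))D_t\log\zeta(T)\Big].$$

**Theorem 5.2.** *In this setting, let $\lambda>0$ satisfy $EF(\lambda)=x$. Suppose that $\log\zeta(s)\in\mathbb D_{1,1}$ for all $s$, and that*
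$$E\Big[\int_0^T\zeta(s)\bar I_1(s,\lambda\zeta(s))\|D\log\zeta(s)\|_0\,ds+\zeta(T)\bar I_2(\lambda\zeta(T))\|D\log\zeta(T)\|_0\Big]<\infty.\tag{5.7}$$
*Then $\hat c(s)=\bar I_1(s,\lambda\zeta(s))$ and $\hat X(T)=\bar I_2(\lambda\zeta(T))$ are optimal. They are financed by the portfolio*
$$\sigma^*(t)\hat\pi(t)=\hat X(t)\theta(t)+\frac1{\zeta(t)}\lim_{\varepsilon\downarrow0}\frac{\Psi(t,\lambda+\varepsilon)-\Psi(t,\lambda)}{\varepsilon},\tag{5.8}$$
*where $\zeta(t)\hat X(t)=E_tF(\lambda)-\int_0^t\zeta\hat c\,ds$. The limit exists in $L^2([0,T];\mathbb R^d)$, in probability.*

*Proof.* Write $E_tF(\lambda)=x+\int_0^tZ^*dW$ and define $\hat\pi$ by (4.5). The pair $(\hat\pi,\hat c)$ is admissible. Inequality (2.2) gives (4.6) with $Y\equiv\lambda$, and optimality follows as in Proposition 4.1.

Let $F_\varepsilon=\varepsilon^{-1}\int_\lambda^{\lambda+\varepsilon}F(y)\,dy$. By right-continuity and monotone convergence, $F_\varepsilon\to F(\lambda)$ in $L^1$. The contribution of time $s$ to $F_\varepsilon$ is $\phi(\log\zeta(s))$, where
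$$\phi(u)=\frac1\varepsilon\int_{\lambda e^u}^{(\lambda+\varepsilon)e^u}\bar I_1(s,z)\,dz.$$
This function is locally Lipschitz, and a version of its derivative is
$$\phi'(u)=\frac{e^u}\varepsilon\Big[(\lambda+\varepsilon)\bar I_1\big(s,(\lambda+\varepsilon)e^u\big)-\lambda\bar I_1(s,\lambda e^u)\Big].$$
In particular $|\phi'(u)|\le\varepsilon^{-1}(2\lambda+\varepsilon)e^u\bar I_1(s,\lambda e^u)$. The terminal term has the same form. By (5.7) and Lemma 5.1, $F_\varepsilon\in\mathbb D_{1,1}$. The Clark-Ocone formula shows that its integrand $Z_\varepsilon$ is the difference quotient in (5.8).

By Doob's inequality, the continuous martingales $\int(Z_\varepsilon-Z)^*dW$ tend to zero uniformly in probability. Their quadratic variations $\int_0^T|Z_\varepsilon-Z|^2dt$ therefore tend to zero in probability. $\square$

## 6 Concluding remarks

Formula (5.2) shows how a running guarantee affects the optimal portfolio. The usual myopic and hedging demands are accumulated only until wealth next meets the floor, and the sensitivity of the floor at that time is added. The multiplier and the hitting time are determined by the stopping problems of Section 3, which in general must be solved numerically, but neither has to be differentiated.

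We have not treated incomplete markets, nor nonconcave utilities together with a running floor. In the latter case the functions $f(s,\cdot)$ and $g$ may jump, and the construction of Section 4 would have to be changed.

## 7 Appendix

*Proof of Lemma 5.1.* For bounded Borel $\psi$, write $\phi_\psi(u)=\int_0^u\psi$. Consider the class of those $\psi$ for which
$$\phi_\psi(F)\in\mathbb D^a\quad\text{and}\quad D\phi_\psi(F)=\psi(F)DF.$$
It contains the bounded continuous functions, by the ordinary chain rule. It is closed under bounded pointwise convergence, by dominated convergence and closedness of $D$. Hence it contains every bounded Borel function.

For general $\phi$, put $\psi_n=\phi'1_{\{|\phi'|\le n\}}$ and $\phi_n=\phi(0)+\phi_{\psi_n}$. Then $\phi_n\to\phi$ pointwise. The variable $k\arctan(\phi_n(F)/k)$ belongs to $\mathbb D^a$, with gradient
$$\frac{\psi_n(F)\,DF}{1+\phi_n(F)^2/k^2},$$
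whose norm is at most $|\phi'(F)|\,\|DF\|_a$. Let first $n\to\infty$ and then $k\to\infty$, using dominated convergence and closedness each time.

The formula for the maximum follows from $F_1\vee F_2=F_2+(F_1-F_2)^+$. $\square$

*Proof of Proposition 5.1.* Fix $a\le p<q\le T$ and a coordinate $j$. Let $h(t)$ be $t\wedge q-t\wedge p$ times the $j$th unit vector, and put
$$\Delta=W^j(q)-W^j(p),\qquad \partial F=\int_p^qD^j_tF\,dt,\qquad \mathcal AF=\partial F-\Delta F.$$
For a random variable $\chi$, set $\chi^\eta(\omega)=\chi(\omega-\eta h)$. By the Cameron-Martin theorem this is well defined on equivalence classes.

Moreover, $\chi^\eta\to\chi$ in probability as $\eta\to0$. This is clear for continuous $\chi$. It follows in general by approximation in probability, because the Cameron-Martin densities for $|\eta|\le1$ are uniformly integrable.

*Step 1: integrability.* For $F\in\mathcal S$, Gaussian integration by parts gives
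$$E\big[|F|\,\Delta\tanh\Delta\big]=E\big[\partial(|F|\tanh\Delta)\big]\le E|\partial F|+(q-p)E|F|.$$
Since $|\Delta|\le1+\Delta\tanh\Delta$, we obtain
$$E|\Delta F|\le(1+T)E|F|+\sqrt T\,E\|DF\|_a.\tag{7.1}$$
By Fatou's lemma, (7.1) extends to $\mathbb D^a$. Thus $\mathcal A:\mathbb D^a\to L^1$ is bounded.

By Lemma 5.1, the maximum of finitely many variables $|\ell(s_i)|$ belongs to $\mathbb D^a$, and its gradient has norm at most $\sup_s\|D\ell(s)\|_a$. Applying (7.1) to these maxima and using monotone convergence gives $E[|\Delta|\sup_s|\ell(s)|]<\infty$. Consequently $E[|\Delta|\sup_s|G(s)|]<\infty$. The process
$$(\mathcal AG)(s)=\int_p^q(D_t^jG)(s)\,dt-\Delta G(s)$$
therefore has an integrable supremum. It is continuous on $[a,T)$.

*Step 2: a shift identity.* For $F\in\mathbb D^a$ and bounded measurable $\chi$, we claim that
$$E[F\chi^\varepsilon]-E[F\chi]=\int_0^\varepsilon E[(\mathcal AF)\chi^\eta]\,d\eta.\tag{7.2}$$
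For $F\in\mathcal S$, the Cameron-Martin formula gives
$$E[F\chi^\eta]=E\big[F(\omega+\eta h)\,e^{-\eta\Delta-\eta^2(q-p)/2}\,\chi\big].$$
Since $\Delta(\omega+\eta h)=\Delta(\omega)+\eta(q-p)$, the derivative of the right side in $\eta$ is
$$E\big[(\mathcal AF)(\omega+\eta h)\,e^{-\eta\Delta-\eta^2(q-p)/2}\,\chi\big]=E[(\mathcal AF)\chi^\eta].$$
This proves (7.2) on $\mathcal S$. By Step 1 it extends to $\mathbb D^a$.

*Step 3: the first-order condition.* Let $B\in\mathcal F(p)$. The shift preserves each $\mathcal F(t)$, so $\rho^\eta$ is a stopping time with values in $[a,T]$. Since $h=0$ on $[0,p]$, we have $(1_B)^\eta=1_B$ a.s., and $\{\rho^\eta\le t\}=\{\rho\le t\}$ a.s. for $t\le p$. Hence $\rho^\eta1_B+\rho1_{B^c}$ is also a stopping time. By optimality of $\rho$, the function
$$H(\eta)=E[1_BG(\rho^\eta)],\qquad\eta\in\mathbb R,$$
has a maximum at $\eta=0$.

Take a partition $a=s_0<\dots<s_n=T$, and apply (7.2) to the pairs
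$$(F,\chi)=\big(f(s),1_B1_{\{s<\rho\}}\big),\qquad\big(g,1_B1_{\{\rho=T\}}\big),\qquad\big(\ell(s_i),1_B1_{\{s_{i-1}\le\rho<s_i\}}\big).$$
Integrate the first identity in $s$, sum the third over $i$, and add the results. Then let the mesh tend to zero. The processes $\ell$ and $\mathcal A\ell$ are continuous with integrable suprema, so dominated convergence gives
$$H(\varepsilon)-H(0)=\int_0^\varepsilon E\big[1_B(\mathcal AG)(\rho^\eta)\big]\,d\eta.$$

As $\eta\to0$, both $\rho^\eta\to\rho$ and $1_{\{\rho^\eta=T\}}\to1_{\{\rho=T\}}$ in probability. By Step 1, the integrand is therefore continuous at $\eta=0$. So $H'(0)$ exists, and it must vanish. Since $B\in\mathcal F(p)$ was arbitrary,
$$E_p\big[G(\rho)\big(W^j(q)-W^j(p)\big)\big]=E_p\int_p^q(D_t^jG)(\rho)\,dt.\tag{7.3}$$

*Step 4: identification of the integrand.* Put
$$M(t)=E_tG(\rho),\qquad k(t)=E_t[(D_tG)(\rho)],\qquad \bar W=W^j-W^j(a).$$
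Then $E\int_a^T|k|\,dt<\infty$. By Step 1 with $(p,q)=(a,t)$, the variable $M(t)\bar W(t)=E_t[G(\rho)\bar W(t)]$ is integrable. Equation (7.3) gives, for all $a\le p<q\le T$,
$$E_p\big[M(q)\bar W(q)\big]=M(p)\bar W(p)+E_p\int_p^qk^j(t)\,dt.$$
Thus $M\bar W-\int_a^\cdot k^j\,dt$ is a martingale on $[a,T]$, and $d\langle M,W^j\rangle=k^j\,dt$ there. This holds for every $j$, so the integrand in the Brownian representation of $M$ is $k$. This is (5.1). $\square$
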